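# Margin of Victory for Bradley–Terry and Elo Ratings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The margin of victory (MoV) of a winner is the least number of results that must be reversed to make it lose. Döring and Peters studied it when all pairs of alternatives meet equally often, and they asked about partial tournaments. We treat these under Bradley–Terry ratings and, more generally, self-consistent Elo ratings with a smooth, efficiently computable link function. For strongly connected data in which $a$ has $k$ wins over $b$, we prove that no $k$ reversals, deletions or insertions of games help $b$ to overtake $a$ more than reversing these wins. Hence, if the winner among $m$ alternatives has beaten every rival $k$ times, then $m-1$ refits decide exactly whether it survives every change of $k$ games. Without this assumption we obtain a certified lower bound on the winner's MoV and a polynomial-time $O(m)$-approximation. This is essentially optimal: for every such Elo rule, the MoV is NP-hard to approximate within $m^{1-\varepsilon}$. For Bradley–Terry ratings, this approximation is also W[1]-hard with the margin as parameter. Both hardness results extend to deletions.

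## 1 Introduction

Many collective decisions rest on pairwise comparisons. The theory of tournament solutions usually assumes that every pair of alternatives is compared equally often, but data rarely has this form. Chess players choose their events, leagues play unbalanced schedules, and leaderboards for language models compare some pairs thousands of times and others never [5]. Counting wins is then misleading. The standard remedy assigns ratings under which every alternative has won exactly as many games as expected. With a logistic winning probability, this is the method of Zermelo [17] and of Bradley and Terry [1].

Suppose that $a$ tops such a leaderboard and that up to twenty recorded games may be wrong. Can we be sure that $a$ is the rightful winner? This is a question about the *margin of victory* (MoV), which Brill, Schmidt-Kraepelin and Suksompong [2] introduced for tournaments. Döring and Peters [6] extended it to $n$-weighted tournaments and gave a greedy algorithm for Borda winners. They name partial tournaments and Elo ratings among their open directions.

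Partial tournaments bring a new difficulty. The ratings solve a nonlinear system, so every game affects every rating, and the effects of several changes do not add up. Checking all sets of twenty games is infeasible. Current audits therefore linearize the system [11, 16]. This can expose a fragile winner, but a failed attack does not prove that the winner is robust.

### 1.1 Our Results

We consider *Elo rules*, which are defined in Section 2. They include the Bradley–Terry rule and agree with Borda's rule on $n$-weighted tournaments. All results assume that the input is strongly connected, which is the usual condition for ratings to exist. The modified tournaments need not be.

In Section 3 we define the *lead* $\lambda(a,b)$: we refit the ratings with $a$ and $b$ forced to tie, and count the wins of $a$ that remain unexplained. We prove that $b$ cannot overtake $a$ unless more than $\lambda(a,b)$ games are changed, wherever these games lie. Thus
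$$k^*=\min_{b\ne a}\,\lfloor\lambda(a,b)\rfloor+1$$
is a lower bound on the MoV of a winner $a$. It is exact whenever $a$ has beaten a minimizing rival at least $k^*$ times. No bound on the ratings and no statistical assumption is needed. A refinement for nearly balanced schedules contains the result of [6] on Borda winners as a special case.

In Section 4 we show that, on general schedules, no efficient algorithm does much better than this bound. For the Bradley–Terry rule, the exponent of exhaustive search is moreover optimal up to a constant factor under the Exponential Time Hypothesis (ETH). Table 1 gives an overview.

| Margin | Further assumption | Result |
|---|---|---|
| winner, reversals | $k^*$ wins over a minimizing rival | equals $k^*$ (Thm. 3.4) |
| | $C$-balanced schedule | factor $C$, up to rounding (Thm. 3.6) |
| | none | between $k^*$ and $(m-1)k^*$ (Thm. 3.4) |
| winner, insertions | none | between $k^*$ and $2k^*$ (Cor. 3.5) |
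| winner, deletions | $2k^*$ wins over a minimizing rival | between $k^*$ and $2k^*$ (Cor. 3.5) |
| non-winner, reversals | enough losses to each rival | additive error below $m$ (Thm. 3.7) |
| either, reversals or deletions | none | NP-hard within $m^{1-\varepsilon}$ (Thm. 4.1) |

*Table 1: Results for Elo rules on strongly connected partial tournaments with $m$ alternatives.*

### 1.2 Related Work

The closest works are [2, 6] and the microbribery model of Faliszewski et al. [8]. All three assume that every pair is compared equally often.

For Bradley–Terry leaderboards, Huang et al. [11] use a first-order approximation to find small sets of games whose deletion changes the top ranks. Oyarhoseini, Lin and Karimi [16] extend this approach to insertions and reversals, and Min et al. [14] study vote rigging experimentally. Khosravi and Huo [12] certify statistical claims under corruption, but treat each pair separately rather than through fitted ratings. For least-squares regression, Moitra and Rohatgi [15] give provable audits and hardness results. We are not aware of an earlier exact formula or hardness result for the margin of a Bradley–Terry winner.

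The existence of ratings goes back to Zermelo [17] and Ford [9]. Our lower bounds compare two fits across a level set of their difference. This is a classical idea for network flows, and it is close in spirit to the ripple theorem of Granot and Veinott [10].

## 2 Preliminaries

A *partial tournament* $T=(V,w)$ consists of $m\ge2$ alternatives and nonnegative integers $w(x,y)$, the number of games that $x$ won against $y\neq x$. Its *schedule* is $n(x,y)=w(x,y)+w(y,x)$. The $n$-weighted tournaments of [6] are those with a constant schedule. An input lists all $|T|$ games. In proofs we also allow nonnegative real weights.

We say that $x$ *reaches* $y$ if a possibly empty path of wins leads from $x$ to $y$. The classes of mutual reachability are the *components*, and $T$ is *strong* if it has only one.

### 2.1 Elo Rules

**Definition 2.1.** A *link* is a twice continuously differentiable function $F\colon\mathbb R\to(0,1)$ with a positive bounded derivative, $F(-t)=1-F(t)$, and $\int_{-\infty}^0F<\infty$. We assume that it can be evaluated to inverse polynomial precision in polynomial time.

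The logistic function $1/(1+e^{-t})$ and the normal distribution function are links. For $\theta\in\mathbb R^V$, the *surplus* of $x$ against $y$ and that of a set $A\subseteq V$ are
$$\rho_\theta(x,y)=w(x,y)-n(x,y)F(\theta_x-\theta_y),\qquad \rho_\theta(A)=\sum_{x\in A,\;y\notin A}\rho_\theta(x,y).$$
We write $\rho_\theta(x)$ for $\rho_\theta(\{x\})$ and add the tournament as a superscript where needed. Since surplus is antisymmetric, $\rho_\theta(A)=\sum_{x\in A}\rho_\theta(x)$. An alternative with surplus zero is *balanced*. A vector that balances every alternative is a vector of *ratings*.

The surpluses $\rho_\theta(x)$ form the negative gradient of the convex function
$$\mathcal L(\theta)=\sum_{x\ne y}w(x,y)\int_{\theta_x-\theta_y}^{\infty}(1-F(t))\,dt .$$
Each integral is nonnegative and strictly convex in $\theta_x-\theta_y$, and it tends to infinity as this difference tends to $-\infty$. If $T$ is strong, then $\mathcal L$ is therefore strictly convex and coercive modulo constant vectors. In particular, ratings exist and are unique up to a shift.

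**Definition 2.2.** An alternative $y$ *outranks* $x$ if one of the following holds:

- $y$ reaches $x$, but $x$ does not reach $y$;
- both lie in one component, and $y$ has the higher rating in the restriction of $T$ to that component.

The *Elo rule* of $F$ selects all alternatives that are not outranked. For the logistic link it is the *Bradley–Terry rule*.

In a strong tournament, the winners are the alternatives with the highest rating.

### 2.2 Margin of Victory

**Definition 2.3** ([2, 6]). For a winner $a$, $\mathrm{MoV}(a,T)$ is the least number of games whose reversal makes $a$ a non-winner. For a non-winner $d$, $-\mathrm{MoV}(d,T)$ is the least number of games whose reversal makes $d$ a winner.

An *edit* is the reversal, deletion or insertion of one game. For fixed $\theta$ and $A$, the surplus $\rho_\theta(A)$ is linear in $w$, and one edit changes it by at most $1$. The next lemma follows term by term from the monotonicity of $F$.

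**Lemma 2.4.** *Let $\delta=\theta'-\theta$, and suppose that $\delta_x\ge\delta_y$ for all $x\in A$ and $y\notin A$. Then $\rho_\theta(A)\ge\rho_{\theta'}(A)$. The inequality is strict if $\delta_x>\delta_y$ for one such pair with $n(x,y)>0$.*

Edits can destroy strong connectivity. We handle this by interpolation.

**Lemma 2.5.** *Let $T$ be strong, and let $b$ outrank $a$ in $T'$. Then, for some $\alpha\in(0,1)$, $b$ is rated above $a$ in the strong tournament $T_\alpha=(1-\alpha)T+\alpha T'$.*

*Proof.* Let $\alpha\to1$ along a sequence on which all rating differences $r_x-r_y$ converge in $[-\infty,\infty]$. Alternatives with a finite limit difference form *layers*, which are linearly ordered. Let $p(x,y)=\lim F(r_x-r_y)$. The limit surplus $\rho=w'-n'p$ balances every alternative.

If $A$ is a union of top layers, then $0=\rho(A)=-\sum_{x\in A,y\notin A}w'(y,x)$. So no win of $T'$ leads to a higher layer, and $\rho$ vanishes between layers.

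Now let $x$ have a win over $y$ in $T'$ within one layer, and let $A$ be the part of this layer that $y$ reaches. If $x\notin A$, then $\rho(A)<0$, which is impossible. Hence every win between different components descends to a lower layer. It follows that the limit differences on each component are those of its own ratings.

If $a$ does not reach $b$ in $T'$, we get $r_b-r_a\to\infty$. Otherwise $r_b-r_a$ tends to a positive number. ∎

## 3 Computing the Margin of Victory

Throughout this section, $T$ is strong and $F$ is any link.

### 3.1 The Lead

**Definition 3.1.** For $a\ne b$, the *tied fit* is the minimizer $\theta$ of $\mathcal L$ subject to $\theta_a=\theta_b$. Up to a shift, it is the only vector with $\theta_a=\theta_b$ that balances all other alternatives. The *lead* of $a$ over $b$ is $\lambda(a,b)=\rho_\theta(a)=-\rho_\theta(b)$.

An *$a$–$b$ cut* is a set that contains $a$ but not $b$. At the tied fit, every such cut has surplus $\lambda(a,b)$.

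If $a$ and $b$ have met each third alternative equally often, they have the same expected number of wins at the tied fit. The lead is then half the difference of their Borda scores.

**Lemma 3.2.**

1. *For every $\theta'$ with $\theta'_a=\theta'_b$, we have $\min_A\rho_{\theta'}(A)\le\lambda(a,b)\le\max_A\rho_{\theta'}(A)$, where $A$ ranges over the $a$–$b$ cuts.*
2. *Let $r$ be the ratings and $\theta$ the tied fit. Then $\lambda(a,b)$ has the sign of $r_a-r_b$. If it is positive, then $r_z-r_a\le\theta_z-\theta_a$ for all $z$.*

*Proof.* For the first claim, shift $\theta$ so that it agrees with $\theta'$ at $a$ and $b$. Apply Lemma 2.4 to the cut $\{a\}\cup\{z:\theta'_z>\theta_z\}$, and again with $\theta$ and $\theta'$ exchanged.

For the second claim, if $\lambda(a,b)=0$, then $\theta$ equals $r$ up to a shift. By symmetry, it remains to consider $\lambda(a,b)>0$. The set $A$ of maximizers of $r-\theta$ is then a proper subset of $V$, and Lemma 2.4 gives $\rho_\theta(A)>\rho_r(A)=0$. This forces $a\in A$ and $b\notin A$, which proves both assertions. ∎

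### 3.2 Winners

We now show that head-to-head reversals are the most damaging edits.

**Theorem 3.3.** *Let $T$ be strong and $a\ne b$.*

1. *If $b$ outranks $a$ after $k$ edits, then $k>\lambda(a,b)$.*
2. *Let $w(a,b)\ge k$, and suppose that reversing $k$ wins of $a$ over $b$ gives a strong tournament $T^\circ$. Then $T^\circ$ minimizes $r_a-r_b$ among all strong tournaments within $k$ edits of $T$.*

*Proof.* For the first claim, let $T'$ be the edited tournament and $\theta$ the tied fit of $T$. Take $T_\alpha$ from Lemma 2.5, let $r'$ be its ratings, and put $\delta=r'-\theta$. Then $\delta_b>\delta_a$, so $A=\{z:\delta_z>\delta_a\}$ is a $b$–$a$ cut. Lemma 2.4 gives
$$\rho^{T_\alpha}_\theta(A)>\rho^{T_\alpha}_{r'}(A)=0,\qquad\text{while}\qquad \rho^T_\theta(A)=-\lambda(a,b).$$
The two surpluses at $\theta$ differ by at most $\alpha k$. Hence $k>\lambda(a,b)$.

For the second claim, let $\theta$ be the ratings of $T^\circ$. Then $\rho_\theta^T(A)=-k$ for every $b$–$a$ cut $A$. Suppose that a strong tournament $T'$ has ratings $r'$ with $r'_a-r'_b<\theta_a-\theta_b$. Defining $A$ as before gives $\rho^{T'}_\theta(A)>0$. So $T'$ is more than $k$ edits away from $T$. ∎

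For a winner $a$, let $k(b)=\lfloor\lambda(a,b)\rfloor+1$ and $k^*=\min_{b\ne a}k(b)$. A rival is *critical* if it attains this minimum.

**Theorem 3.4.** *Every winner $a$ of a strong partial tournament satisfies*
$$k^*\le\mathrm{MoV}(a,T)\le(m-1)k^*.$$
*If $w(a,b)\ge k^*$ for a critical rival $b$, then $\mathrm{MoV}(a,T)=k^*$. In polynomial time, one can compute $k^*$ up to an additive error of $1$ and find at most $2(m-1)\,\mathrm{MoV}(a,T)$ reversals that make $a$ lose.*

*Proof.* The lower bound is Theorem 3.3.

**Construction.** Fix a rival $b$. The number of wins leaving an $a$–$b$ cut exceeds its surplus at the tied fit, so it is at least $k(b)$. By Menger's theorem, there are $k(b)$ simple paths of wins from $a$ to $b$ that share no game. We reverse any $\kappa\ge k(b)$ such paths.

**Correctness.** The schedule stays the same. Alternative $a$ loses $\kappa$ wins, $b$ gains $\kappa$, and all other totals are unchanged. If the result is strong, it therefore has the same tied fit, and its lead is $\lambda(a,b)-\kappa<0$.

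Otherwise, some nonempty proper set has no outgoing win. The number of outgoing wins has decreased only for $a$–$b$ cuts, so $a$ no longer reaches $b$. Since $b$ reaches $a$ along a reversed path, $b$ outranks $a$ in this case too.

Each path has at most $m-1$ games. If $w(a,b)\ge k(b)$, we can take paths of one game. This proves the upper bound and the formula.

**Polynomial runtime.** We have $\mathcal L\ge0$ and $\mathcal L(0)=O(|T|)$, and the gradient of $\mathcal L$ is $O(|T|)$-Lipschitz. So gradient descent subject to $\theta_a=\theta_b$ finds a vector with $\sum_{z\ne a,b}|\rho_\theta(z)|\le\varepsilon$ in time polynomial in $|T|$ and $1/\varepsilon$. Lemma 3.2 then gives $|\lambda(a,b)-\rho_\theta(a)|\le\varepsilon$.

With $\varepsilon=1/4$ we obtain an integer $\tilde k(b)\in\{k(b),k(b)+1\}$. A maximum flow yields $\tilde k(b)$ paths, or $k(b)$ paths if no more exist. For the best $b$, they contain at most $(m-1)(k^*+1)\le2(m-1)k^*$ games. ∎

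**Example.** Let $a$ beat $b$ by $6:4$ and $c$ by $24:6$, and let $b$ and $c$ split their games $5:5$. If $a$ and $b$ are tied, then $c$ is balanced when its winning probability is $11/40$. Thus
$$\lambda(a,b)=(6-5)+\left(24-30\cdot\tfrac{29}{40}\right)=3.25.$$
Similarly, $\lambda(a,c)=9.5$. Since $w(a,b)\ge4$, the MoV of $a$ is $4$ under every Elo rule.

The additive error in Theorem 3.4 comes only from rounding the lead. The first part of the next statement involves no rounding.

**Corollary 3.5.** *Let $a$ be a winner of a strong partial tournament.*

1. *Suppose that $w(a,b)\ge k$ for all $b\ne a$. Then $a$ survives all sets of at most $k$ edits if and only if, for each $b\neq a$, it survives the reversal of $k$ of its wins over $b$.*
2. *The least number of insertions that make $a$ lose lies between $k^*$ and $2k^*$. The same holds for deletions if $w(a,b)\ge2k^*$ for a critical rival $b$.*

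*Proof.* If at most $k$ edits make $a$ lose, then $k\ge k(b)$ for some $b$. By the previous proof, reversing $k$ wins over this $b$ makes $a$ lose.

For the second part, inserting a win of $b$ over $a$ or deleting a win of $a$ over $b$ preserves the tied fit and lowers the lead by $1/2$. So $2k^*$ such edits make the lead over a critical rival negative. If the deletions destroy strong connectivity, then $b$ still reaches $a$, but $a$ does not reach $b$. ∎

### 3.3 Balanced Schedules

If head-to-head wins are scarce, similar schedules can replace them. For $C\ge1$, call the schedule *$C$-balanced at $a$* if $n(b,z)/C\le n(a,z)\le C\,n(b,z)$ for all distinct $b,z\ne a$. For $q>0$, let $k_q$ be the least integer $k$ such that, for some $b\ne a$,
$$\min\{k,w(a,b)\}+q\max\{k-w(a,b),0\}>\lambda(a,b).$$

**Theorem 3.6.** *Let $T$ be strong and $C$-balanced at a winner $a$, and let $\nu=C/(C+1)$. Then*
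$$k_\nu\le\mathrm{MoV}(a,T)\le k_{1-\nu}\le\lceil Ck_\nu\rceil .$$

For $C=1$ this is an exact formula. On $n$-weighted tournaments it is the value found by the greedy algorithm of [6].

*Proof.* Fix $b$ and put $Z=V\setminus\{a,b\}$. Let $T'$ be strong with the same schedule as $T$, and let $\Delta_x$ be the change in the number of wins of $x$. Normalize the tied fits $\theta$ and $\theta'$ to vanish at $a$ and $b$. For $z\in Z$, put
$$e_z=\bigl(n(a,z)+n(b,z)\bigr)\bigl(F(\theta'_z)-F(\theta_z)\bigr).$$

Summing the balance equations over $Z$ gives $\sum_Ze_z=-\Delta_a-\Delta_b$. Now sum them over $P=\{z:\theta'_z>\theta_z\}$. The expected wins of $P$ against $Z\setminus P$ do not decrease, so $\sum_Pe_z\le\sum_P\Delta_z$. Together with the symmetric bound for $\{z:\theta'_z<\theta_z\}$, this yields $\sum_Z|e_z|\le\sum_Z|\Delta_z|$.

The lead changes by $\lambda'-\lambda=\Delta_a+\sum_Z\pi_ze_z$, where $\pi_z=n(a,z)/(n(a,z)+n(b,z))$ lies in $[1-\nu,\nu]$. We set $\pi_z=1/2$ if the denominator vanishes. Hence
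$$\left|\lambda'-\lambda-\tfrac12(\Delta_a-\Delta_b)\right|\le\left(\nu-\tfrac12\right)\sum_{z\in Z}|\Delta_z|. \tag{1}$$

**Lower bound.** By (1), a set of reversals lowers the lead by at most $1$ per reversed win of $a$ over $b$. Each other game accounts for at most $\max\{\nu,2\nu-1\}=\nu$. Applying this to the tournament $T_\alpha$ of Lemma 2.5 gives $\mathrm{MoV}(a,T)\ge k_\nu$.

**Upper bound.** Let $b$ witness $k_{1-\nu}$. Reverse $k_{1-\nu}$ wins of $a$, or all of them if there are fewer, starting with those over $b$. If the result is strong, then (1) shows that the lead is negative. Otherwise every alternative still reaches $a$, but $a$ does not reach every alternative. In both cases $a$ is outranked.

The last inequality follows from $\nu=C(1-\nu)$. ∎

### 3.4 Non-Winners

For a non-winner $d$, let $\theta$ minimize $\mathcal L$ subject to $\theta_x\le\theta_d$ for all $x$. By the optimality conditions, $\mu_x=\rho_\theta(x)$ is nonnegative for $x\ne d$, and it is zero if $\theta_x<\theta_d$.

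**Theorem 3.7.** *In a strong partial tournament, at least $\sum_{x\ne d}\mu_x$ edits are needed to make $d$ a winner. If $w(x,d)\ge\lceil\mu_x\rceil$ for all $x\ne d$, then*
$$\sum_{x\ne d}\mu_x\le-\mathrm{MoV}(d,T)\le\sum_{x\ne d}\lceil\mu_x\rceil .$$

*Proof.* For an edited tournament $T'$, let $D$ be the component of $d$ and $r'$ its ratings. Put $\delta=r'-\theta$ on $D$ and $A=\{x\in D:\delta_x>\delta_d\}$.

**Lower bound.** Suppose that $d$ wins $T'$. Then $D$ has won all its games against $V\setminus D$, so these games have nonnegative surplus. Lemma 2.4, applied inside $D$, therefore gives $\rho^{T'}_\theta(A\cup\{d\})\ge0$. Each $x\in A$ has $r'_x\le r'_d$, hence $\theta_x<\theta_d$ and $\mu_x=0$. Thus $\rho^T_\theta(A\cup\{d\})=-\sum_{x\ne d}\mu_x$, and the bound follows.

**Upper bound.** Reverse $\lceil\mu_x\rceil$ wins of each $x$ over $d$. Then $\rho^{T'}_\theta(x)\le0$ for all $x\ne d$. Since $d$ still reaches every alternative, $D$ has again won all its games against $V\setminus D$. Any alternative that outranks $d$ lies in $A$. But if $A$ is nonempty, Lemma 2.4 gives $\rho^{T'}_\theta(A)>0$, a contradiction. ∎

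## 4 Hardness of Approximation

We now show that the factor in Theorem 3.4 cannot be improved substantially.

**Theorem 4.1.** *Fix a link $F$ and $\varepsilon>0$, and consider strong partial tournaments with a unique winner $a$.*

1. *It is NP-hard to approximate $\mathrm{MoV}(a,T)$ within a factor of $m^{1-\varepsilon}$. The same holds for the absolute MoV of a non-winner.*
2. *For the Bradley–Terry rule, distinguishing $\mathrm{MoV}(a,T)\le k$ from $\mathrm{MoV}(a,T)>k\,m^{1-\varepsilon}$ is W[1]-hard with parameter $k$. Under ETH, it is impossible in time $g(k)|T|^{o(k)}$ for any computable $g$.*

*Both statements also hold with deletions in place of reversals.*

**Proof idea.** A long path with many games on each edge behaves like a linear conductor, and few edits hardly affect it. With such *cables* we build a network in which only some designated *switches* can be changed cheaply. The ratings of certain *probes* are averages of switch positions. The probes enter the lead of $a$ over $b$ through a convex part of $F$, so minimizing the lead amounts to finding a maximum cut.

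### 4.1 Parameters and Cables

We reduce from Independent Set. This problem is NP-hard and W[1]-hard [7], and under ETH it has no algorithm with running time $g(k)|G|^{o(k)}$ [4].

Let $(G,k)$ be an instance with $1\le k\le|V(G)|$. By adding a universal vertex, we may assume that no vertex is isolated. As in the standard reduction to Max Cut, add a *root* and join it to each vertex $u$ by $\deg(u)-1$ parallel edges. Call this multigraph $H=(U,E)$, and let $c_0$ be the degree of the root.

The cut that places $S\subseteq V(G)$ with the root has size $c_0+|S|-2e(S)$, where $e(S)$ counts the edges inside $S$. Put $\tau=c_0+k$. An independent set of size $k$ gives a cut of size $\tau$. If there is no such set, every cut has size at most $\tau-1$, since $S$ contains an independent set of size at least $|S|-e(S)$.

Let $N\ge|U|+|E|$ be an integer that exceeds a sufficiently large constant. All implicit constants depend only on $F$ and $\varepsilon$. We choose a unit $\sigma$ and levels $s>t>0$ as follows.

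- For part 1, let $\sigma=1$. Let $s$ and $t$ be constants such that $F''(-t)>0$ and both $F(-s)$ and $F(-s-t)$ are rational. They exist because a positive, strictly increasing function is not concave on all of $(-\infty,0)$, and $F^{-1}(\mathbb Q)$ is dense.
- For part 2, let $\sigma=N^{-7}$, $t=7\ln N$ and $s=2t$.

In both cases there is a positive constant $\xi_0<\min\{1/4,t/2\}$ such that $F$, $F'$ and $F''$ are $\Theta(\sigma)$ on $[-t-2\xi_0,-t+2\xi_0]$. For an integer constant $p\ge18$ to be fixed later, set
$$f=F'(0),\qquad K=\sigma N^7,\qquad L=N^p,\qquad B=L/N^{10}.$$

A *cable* from $x$ to $x'$ is a path of $L$ edges through new alternatives. It has a *strength* $c$, which is a positive integer multiple of $\sigma$, and a *bias* $j=O(N)$, which is a multiple of $1/L$. Edge $i$ consists of $2cL$ games. The endpoint nearer to $x$ wins $cL+j_i$ of them, where $j_i=\lfloor ij\rfloor-\lfloor(i-1)j\rfloor$.

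**Lemma 4.2.** *After at most $B$ reversals or deletions, every edge of a cable has wins in both directions. Given $\theta_x$ and $\theta_{x'}$, exactly one choice of interior values balances the interior. All edges then have the same surplus $\varphi$ in the direction from $x$ to $x'$, and $\varphi$ is continuous in $\Delta=\theta_x-\theta_{x'}$. If $|\Delta|\le N$, then*
$$\varphi=j-2cf\bigl(\Delta+O(N^{-3})\bigr),$$
*and all interior values are at most $\max\{\theta_x,\theta_{x'}\}+O(N^{-3})$.*

*Proof.* The first claim holds because $cL\ge N^3B$. Suppose that edge $i$ has undergone $e_i$ edits and now has $w_i$ forward wins in $n_i$ games. It has surplus $\varphi$ exactly if $\theta$ drops by $F^{-1}((w_i-\varphi)/n_i)$ along it. The sum of these drops is a continuous, strictly decreasing bijection from $(\max_i(w_i-n_i),\min_iw_i)$ to $\mathbb R$. This proves existence, uniqueness and continuity.

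Put $\zeta=(j-\varphi)/(2c)$ and assume $|\zeta|\le2fN$. Then
$$y_i:=\frac{w_i-\varphi}{n_i}-\frac12=\frac\zeta L+\frac{j_i-j}{2cL}+O\!\left(\frac{e_i}{cL}\right).$$
We have $\sum_i e_i/(cL)\le N^{-3}$ and $c^2L\ge N^4$, so $\sum_iy_i^2=O(N^{-3})$. All partial sums of $j_i-j$ lie in $[-1,1]$, and $F^{-1}(\frac12+y)=y/f+O(y^2)$. Hence the total drop along the first $i$ edges is $(i/L)\zeta/f+O(N^{-3})$.

For $\zeta=\pm2fN$, the total drop lies beyond $\pm N$. So the assumption on $\zeta$ holds whenever $|\Delta|\le N$, and the remaining claims follow. ∎

### 4.2 The Reduction

**Construction.** Fix an integer constant $Q\ge1/(4f\xi_0)$. The tournament $T$ has four parts.

1. **Anchors.** Alternative $a'$ wins a fraction $F(-s-t)$ of its games against $a$. Alternative $b'$ wins a fraction $F(-s)$ of its games against $b$. Each anchor wins at least $L$ and at most $O(L)$ of these games.
2. **Main cable.** A cable of strength $\sigma$ and bias $j$ leads from $a'$ to $b'$. We choose $j$ below.
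3. **Switches.** For each $u\in U$, two alternatives $u^+$ and $u^-$ are joined to $a'$ by unbiased cables of strength $QK$. The switch is *off* if $u^+$ and $u^-$ have played $K$ games, all won by $u^-$. It is *on* if these games are all reversed or, in the version for deletions, all absent. Initially the root is on and all other switches are off.
4. **Probes.** Each edge $uv\in E$ has two probes. One is joined to $u^+$ and $v^-$, and the other to $v^+$ and $u^-$, by unbiased cables of strength $\sigma N^3$. Each probe has played one game against $b'$ and lost it.

Suppose that $u^+$ has won $w_u$ of $n_u$ games against $u^-$. The *position* $x_u$ of the switch is the unique solution of
$$w_u-n_uF(2x_u)=2QKf\,x_u. \tag{2}$$
Let the constant $\xi\in(0,\xi_0)$ solve $F(-2\xi)=2Qf\xi$. The off position is $-\xi$. The on position is $\xi$ for reversals and $0$ for deletions. Every position attainable in the respective version lies in the interval $I$ between the two.

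Define
$$\gamma(y)=F(-t+y)+F(-t-y),\qquad \Gamma(x)=\sum_{uv\in E}\gamma\!\left(\frac{x_u-x_v}2\right),\qquad \beta=\gamma\!\left(\frac{|I|}2\right)-\gamma(0).$$
The function $\gamma$ is even, and $\gamma''=\Theta(\sigma)$ on $[-\xi_0,\xi_0]$. So $\beta=\Theta(\sigma)$, and $\Gamma$ is convex on $I^U$. At a corner of this box, $\Gamma$ equals $|E|\gamma(0)$ plus $\beta$ times the size of the corresponding cut of $H$. We choose $j$ so that $J=j+2\sigma ft$ satisfies
$$\left|J-|E|\gamma(0)-\left(\tau-\tfrac12\right)\beta\right|\le\beta/4. \tag{3}$$

**Lemma 4.3.** *Let $T'$ arise from $T$ by at most $B$ edits of the allowed type, and let $x$ be its vector of positions. Then $T'$ is strong. Its tied fit for $a$ and $b$ places all other alternatives strictly below these two, and*
$$\lambda(a,b)\ge J-\Gamma(x)-O(\sigma/N).$$
*If no game between a probe and $b'$ was edited, then $\lambda(a,b)=J-\Gamma(x)+O(\sigma/N)$.*

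*Proof.* The cables and the anchor games connect all alternatives and retain wins in both directions. So $T'$ is strong.

Put $\theta_a=\theta_b=s$ and $\eta=N^{-2}$. We let the values of the cable endpoints range over the following box:

- $a'$ and $b'$ lie within $\eta/2$ of $-t$ and $0$, respectively;
- $u^\pm$ lies within $\eta$ of $-t\pm x_u$;
- a probe whose game against $b'$ was reversed lies in $[-t-1,t]$;
- any other probe joined to $u^+$ and $v^-$ lies within $2\eta$ of $-t+(x_u-x_v)/2$.

We balance the cable interiors by Lemma 4.2. All drops along cables are $O(\log N)$. We claim that each cable endpoint has negative surplus when it is at the upper end of its interval, and positive surplus at the lower end. In Cases 1–3 the two ends are symmetric, so we treat only the upper one.

**Case 1 (anchors).** The games against $a$ or $b$ contribute $-\Omega(L\eta)+O(B)=-\Omega(N^{16})$. All other games of the anchor contribute $O(N^8)$.

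**Case 2 (switches).** Consider $u^+$; the argument for $u^-$ is the same. We have $\theta_{u^+}-\theta_{u^-}\ge2x_u$. By (2), the games against $u^-$ contribute at most $2QKfx_u$. The drop from $u^+$ to $a'$ is at least $x_u+\eta/2$, so this cable contributes at most $-2QKf(x_u+\eta/2-O(N^{-3}))$. The sum of these bounds is $-\Omega(K\eta)=-\Omega(\sigma N^5)$. The at most $N$ cables to probes contribute only $O(\sigma N^4\log N)$.

**Case 3 (probes whose game was not reversed).** The drops along the two cables sum to at least $2\eta$. These cables therefore contribute $-\Omega(\sigma N^3\eta)=-\Omega(\sigma N)$. The game against $b'$, if present, contributes $O(\sigma)$ in absolute value.

**Case 4 (probes whose game was reversed).** At the upper end, the game contributes $F(\theta_{b'}-t)=O(\sigma)$, and the cables contribute $-\Omega(\sigma N^3)$. At the lower end, all three contributions are positive.

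The Poincaré–Miranda theorem [13] states that a continuous vector field on a box has a zero if each coordinate has opposite signs on the two corresponding faces. So some point of our box balances all alternatives except $a$ and $b$, and it is the tied fit. All its other values are at most $t+O(N^{-3})<s$.

Finally, we evaluate the lead on the cut $V\setminus\{b,b'\}$. The main cable contributes $j+2\sigma ft+O(\sigma\eta)$. An unedited probe game contributes $-F(-t+(x_u-x_v)/2)+O(\sigma\eta)$, and an edited one contributes at least $0$. Summing over the at most $2N$ probes proves the lemma. ∎

*Proof of Theorem 4.1.* **Correctness.** By Lemmas 3.2 and 4.3, within $B$ edits of $T$ the unique winner is $a$ if $\lambda(a,b)>0$, and it is $b$ if $\lambda(a,b)<0$. The initial positions describe a cut of size $c_0\le\tau-1$. By (3), the initial lead is at least $\beta/4-O(\sigma/N)>0$. So $a$ is the unique winner of $T$.

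**Independent set to small margin.** Suppose that $G$ has an independent set of size $k$. Turning its switches on takes $kK\le N^8\le B$ edits and gives a cut of size $\tau$. The lead becomes at most $-\beta/4+O(\sigma/N)<0$. So $b$ replaces $a$ as the winner.

**No independent set to large margin.** Otherwise, convexity gives $\Gamma\le|E|\gamma(0)+(\tau-1)\beta$ on all of $I^U$. By Lemma 4.3 and (3), the lead stays positive after any set of at most $B$ edits. So $a$ remains the unique winner.

Thus the absolute margins of $a$ and $b$ are at most $kK$ in the first case and exceed $B$ in the second. We have $m=O(NL)\le N^{p+2}$ and $B/(kK)\ge N^{p-18}$. We choose $p$ with $p-18\ge(1-\varepsilon)(p+2)$, which makes the gap at least $m^{1-\varepsilon}$. In part 2 we have $K=1$, so the parameter $k$ is preserved.

**Polynomial runtime.** The number of games is polynomial in $N$. To satisfy (3), we need $f$, $t$, $\xi$ and values of $F$ only to inverse polynomial precision. Difference quotients and bisection provide these in polynomial time. ∎

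## 5 Conclusion

We have extended the margin of victory to partial tournaments under Elo rules. On strongly connected data, one constrained fit per rival certifies a winner against reversals, deletions and insertions. For reversals, this certificate is exact if the winner has enough wins over a critical rival, and it is always within a factor of $m-1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method achieves a factor of $m^{1-\varepsilon}$ on all schedules. This limit also applies to methods based on influence functions [3].

Several questions remain open. Our hard instances have long paths and very unequal numbers of games. We do not know whether the exact MoV is hard on $C$-balanced schedules for a fixed $C>1$, or whether it has an approximation scheme there. We also do not know whether the factor $2$ for insertions can be improved. Finally, our results concern ratings that are fitted to all games at once. Sequential Elo updates depend on the order of the games and need a separate analysis.
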